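# Controllability function and time of motion: the least gains and the least frequencies

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification 2020:* 93B52, 93D40, 15A39, 33C45

**Abstract.** We consider the chain of $n$ integrators with the positional control $u=-\sum_k c_kx_k/\Theta^k(x)$, where $\Theta$ is a continuously differentiable controllability function defined by Korobov's equation with a positive definite matrix. We prove that the inequality $\dot\Theta\le-1$ forces
$$c_k\ \ge\ \frac{(n+k)!}{k!\,(n-k)!}\binom{2k}{k}4^{-k},\qquad k=1,\dots,n .$$
All $n$ bounds are approached simultaneously by bounded controls for which $\Theta$ is the time of motion. The corresponding sharp bounds are found for all positive weights forming a nonconstant arithmetic progression. When $\dot\Theta=-1$, the trajectories oscillate in logarithmic time. We show that each frequency exceeds the corresponding zero of a continuous Hahn polynomial, and that these bounds are also sharp.

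## 1. Introduction

The synthesis problem for the canonical system
$$\dot x_1=u,\quad \dot x_2=x_1,\quad\dots,\quad \dot x_n=x_{n-1},\qquad |u|\le d,\tag{1.1}$$
asks for a control $u=u(x)$ that brings every point to the origin in finite time. If this time is to be minimal, it satisfies the Bellman equation, and its derivative along optimal trajectories equals $-1$. Korobov's method [1] replaces the minimal time by a controllability function $\Theta(x)$, which need only satisfy
$$\dot\Theta\le-\beta\,\Theta^{1-1/\alpha}.\tag{1.2}$$

For $\alpha=\beta=1$ one takes a positive definite matrix $F=(f_{jk})$ and a number $a_0>0$, defines $\Theta(x)$ by
$$\sum_{j,k=1}^n\frac{f_{jk}x_jx_k}{\Theta^{j+k}}=2a_0,\tag{1.3}$$
and puts
$$u(x)=-\sum_{k=1}^n\frac{c_kx_k}{\Theta^k(x)}.\tag{1.4}$$
We call the numbers $c_k$ the *gains*. If $\dot\Theta\le-1$, the time of motion from $x$ is at most $\Theta(x)$. If $\dot\Theta=-1$, it equals $\Theta(x)$.

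A pair $(F,c)$ with $\dot\Theta=-1$ was obtained by Korobov and Sklyar [2]. Choque Rivero, Korobov and Skoryk [3] found a one-parameter family of such pairs, in which $F^{-1}$ is a diagonally scaled Hankel matrix; general linear systems are treated in [4]. The Hankel assumption was dropped by Korobov and Andriienko [5], and parameter sets for $n\le4$ were computed in [6]. Parameters for which (1.3) has several roots are studied in [7]. The same construction is used in the theory of implicit Lyapunov functions and homogeneous control [8], where $F$ and $c$ are found from linear matrix inequalities. These are known to be solvable, also with equality in (1.2); see [9, Theorem 3] and [10, Theorem 2].

Our starting point is Lemma 2.1 of [3]: the equality $\dot\Theta=-1$ forces $c_1=n(n+1)/2$. We ask what is forced on the other gains. *How small can $c_2,\dots,c_n$ be, and does lowering one of them require raising another?* The restriction $|u|\le d$ has no bearing on this, because it is met by the choice of $a_0$. The matrix inequalities do not answer it directly either, because $c$ depends nonlinearly on their unknowns $F^{-1}$ and $F^{-1}c$.

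We show that there is no trade-off. Suppose that (1.3) defines a single-valued function of class $C^1$ outside the origin, and that $\dot\Theta\le-1$. Then
$$c_k\ \ge\ \gamma_k=\frac{(n+k)!}{k!\,(n-k)!}\binom{2k}{k}4^{-k},\qquad k=1,\dots,n,\tag{1.5}$$
and the whole vector $\gamma$ is a limit of gain vectors with $\dot\Theta=-1$ (Theorem 3.1). Thus allowing an inequality in (1.2) does not lower the infimum of any gain. For the same functions $\Theta$, the bound persists on the coordinate axes for controls of arbitrary form (Theorem 3.2). In the Hankel family, $c_k$ always exceeds $\gamma_k\sqrt{\pi k}/4$ (Remark 3.1).

When $\dot\Theta=-1$, the trajectories oscillate in the variable $\ln(\Theta(x_0)-t)$, as in the example of [3]. We find the infimum of each frequency (Theorem 4.1). The infimum of the $l$-th largest one is asymptotic to $n^2/(2j_{0,l})$, where $j_{0,l}$ is the $l$-th positive zero of the Bessel function $J_0$.

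For $\dot\Theta=-1$ and $n\le4$ our results overlap with the computations in [3, 5, 6], and we claim no priority there. We know of no earlier sharp bounds for arbitrary $n$. Nothing is asserted about multivalued controllability functions, or about those whose level sets are not ellipsoids.

## 2. Preliminary results

Write (1.1) as $\dot x=A_0x+e_1u$. Here $e_k$ are the unit vectors, and a star will denote the conjugate transpose. Our induction changes the exponents in (1.3), so we work from the start with *weights*
$$w=(w_1,\dots,w_n),\qquad w_k=w_1+(k-1)h>0,\qquad h\ne0 .$$
Put $N=\operatorname{diag}(w_1,\dots,w_n)$. For $F>0$ consider the equation and the control
$$(F\Theta^{-N}x,\Theta^{-N}x)=2a_0,\qquad u(x)=-\sum_{k=1}^n\frac{c_kx_k}{\Theta^{kh}(x)} .\tag{2.1}$$
For $w_k=k$ these are (1.3) and (1.4). Set
$$y=\Theta^{-N}x,\qquad M=A_0+N,\qquad S=M-e_1c^* .$$
The first lemma is standard; compare [3, 9].

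**Lemma 2.1.** *The equation in (2.1) has a unique positive root $\Theta(x)$, of class $C^1$ on $\mathbb R^n\setminus\{0\}$, if and only if $FN+NF>0$. In that case, for any value $u$ of the control,*
$$\dot\Theta+\Theta^{1-h}=\Theta^{1-h}\,\frac{(Fy,My)+(Fy,e_1)\,\Theta^{h-w_1}u}{(Fy,Ny)} .\tag{2.2}$$
*For the control (2.1) the numerator equals $(Fy,Sy)$.*

**Proof.** For $x\neq0$ the left side of the equation tends to $\infty$ as $\Theta\to0$ and to $0$ as $\Theta\to\infty$. Its derivative in $\Theta$ is $-2(Fy,Ny)/\Theta$. Sufficiency follows from the implicit function theorem.

Conversely, let $(Fy,y)=2a_0$, so that $\Theta(y)=1$. Substitute $x=sy$ and differentiate at $s=1$. This gives
$$(Fy,y)=(Fy,Ny)\,\frac{d}{ds}\Theta(sy)\Big|_{s=1}.$$
So the form $(Fy,Ny)$ vanishes only at the origin. It is positive at $e_1$, and is therefore positive definite.

Finally,
$$\dot y=\Theta^{-h}\bigl(A_0y+e_1\Theta^{h-w_1}u\bigr)-\dot\Theta\,\Theta^{-1}Ny,\tag{2.3}$$
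and $(Fy,\dot y)=0$ gives (2.2). For the control (2.1) we have $\Theta^{h-w_1}u=-(c,y)$. ∎

We call a pair $(F,c)$ *admissible* for the weights $w$ if
$$F>0,\qquad FN+NF\ge0,\qquad FS+S^*F\le0 .\tag{2.4}$$
An admissible pair is called

- *regular* if $FN+NF>0$;
- *exact* if $FS+S^*F=0$;
- *extremal* if it is exact and $FN+NF$ has rank one.

By Lemma 2.1, regular pairs are precisely those for which $\Theta$ is of class $C^1$ and $\dot\Theta\le-\Theta^{1-h}$. Among them, the exact pairs are those for which equality holds. For an exact pair $\operatorname{tr}S=0$, so $c_1=w_1+\dots+w_n$.

Expansion along the first row gives the characteristic polynomial of $S$:
$$\chi(\lambda)=\pi_0(\lambda)+\sum_{k=1}^nc_k\pi_k(\lambda),\qquad \pi_k(\lambda)=\prod_{j=k+1}^n(\lambda-w_j).\tag{2.5}$$

We shall remove a coordinate from either end of the chain. For $n\ge2$ put $w'=(w_2,\dots,w_n)$, $\widetilde w=(w_1,\dots,w_{n-1})$, and
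$$f'_{jk}=f_{jk}-\frac{f_{1j}f_{1k}}{f_{11}},\qquad v_k=\frac{f_{1k}}{f_{11}},\qquad \widetilde f_{jk}=f_{jk}-\frac{f_{jn}f_{kn}}{f_{nn}},\qquad \widetilde c_k=c_k-c_n\frac{f_{kn}}{f_{nn}} .$$
Let $F'=(f'_{jk})_{j,k=2}^n$, $c'=(v_2,\dots,v_n)^*$, $\widetilde F=(\widetilde f_{jk})_{j,k=1}^{n-1}$ and $\widetilde c=(\widetilde c_1,\dots,\widetilde c_{n-1})^*$.

**Lemma 2.2.** *If $(F,c)$ is admissible for $w$, then $(F',c')$ is admissible for $w'$, and $(\widetilde F,\widetilde c)$ is admissible for $\widetilde w$. If $(F,c)$ is extremal, so are both new pairs.*

**Proof.** Mark the matrices $N$ and $S$ of the new pairs in the same way.

For $z=(z_2,\dots,z_n)$ take $x=(-(c',z),\,z)$. Then $Fx=(0,F'z)$, and the last $n-1$ coordinates of $Nx$ and $Sx$ are $N'z$ and $S'z$. Hence
$$(Fx,x)=(F'z,z),\qquad (Fx,Nx)=(F'z,N'z),\qquad (Fx,Sx)=(F'z,S'z).$$

For $z=(z_1,\dots,z_{n-1})$ take $x=\bigl(z,\,-\sum_{k<n}f_{kn}z_k/f_{nn}\bigr)$. Then $Fx=(\widetilde Fz,0)$ and $(c,x)=(\widetilde c,z)$. The first $n-1$ coordinates of $Nx$ and $Sx$ are $\widetilde Nz$ and $\widetilde Sz$, so the same three equalities hold with tildes.

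In both cases the new forms are restrictions of the old ones to a hyperplane. This preserves (2.4) and exactness, and does not increase ranks. The second form cannot become zero, because its diagonal entries are positive. ∎

For $1\le k\le n$ define the positive numbers
$$\gamma_k(w)=2^{-k}\binom nk\prod_{j=1}^k(w_j+w_n)\prod_{j=1}^{k-1}\frac{w_j+w_{j+1}}{w_1+w_j},\tag{2.6}$$
$$\varphi_k(w)=2^{1-k}\binom{n-1}{k-1}\prod_{j=1}^{k-1}\frac{(w_j+w_n)(w_j+w_{j+1})}{w_1+w_j}.$$
In particular, $\gamma_1(w)=w_1+\dots+w_n$ and $\varphi_1(w)=1$. We agree that $\gamma_n(\widetilde w)=0$.

**Lemma 2.3.** *For $n\ge2$,*
$$\gamma_k(w)=\gamma_k(\widetilde w)+w_n\varphi_k(w),\qquad 1\le k\le n,\tag{2.7}$$
$$\varphi_k(w)=\gamma_{k-1}(w')+\frac{(w_n-w_1)^2}{4w_1}\,\varphi_{k-1}(w'),\qquad 2\le k\le n.\tag{2.8}$$

**Proof.** A sum $w_j+w_l$ depends only on $j+l$. Cancelling equal factors, we obtain
$$\frac{\gamma_k(w)}{\varphi_k(w)}=\frac{n(w_k+w_n)}{2k},\qquad \frac{\gamma_k(\widetilde w)}{\varphi_k(w)}=\frac{(n-k)(w_1+w_{n-1})}{2k}.$$
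The difference of the right sides is $(nh+w_1+w_{n-1})/2=w_n$. This proves (2.7).

In the same way,
$$\frac{\varphi_k(w)}{\varphi_{k-1}(w')}=\frac{(n-1)(w_1+w_n)(w_1+w_k)}{4(k-1)w_1},\qquad \frac{\gamma_{k-1}(w')}{\varphi_{k-1}(w')}=\frac{(n-1)(w_k+w_n)}{2(k-1)}.$$
The difference of the right sides is
$$\frac{(n-1)(w_n-w_1)(w_k-w_1)}{4(k-1)w_1}=\frac{(w_n-w_1)^2}{4w_1}.$$
This proves (2.8). ∎

The next lemma is the main step. The induction estimates the last column of $F$ together with the gains.

**Lemma 2.4.** *Every admissible pair satisfies*
$$f_{1k}>0,\qquad f_{kn}\ge\varphi_k(w)f_{1n},\qquad c_k\ge\gamma_k(w),\qquad 1\le k\le n .\tag{2.9}$$
*For an extremal pair the last two inequalities are equalities. For a regular pair they are strict when $k\ge2$.*

**Proof.** We argue by induction on $n$, for all weights at once. If $n=1$, then $S=w_1-c_1$ and the assertion is clear.

Let $n\ge2$. By Lemma 2.2 and the induction hypothesis,
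$$v_k\ge\gamma_{k-1}(w'),\qquad f'_{kn}\ge\varphi_{k-1}(w')f'_{2n}\qquad(2\le k\le n),\tag{2.10}$$
$$\widetilde c_k\ge\gamma_k(\widetilde w)\qquad(1\le k\le n).\tag{2.11}$$
For $k=n$ both sides of (2.11) are zero. The first inequality in (2.10) shows that $f_{1k}>0$ for all $k$.

Since $Se_n=w_ne_n-c_ne_1$, the condition $(Fe_n,Se_n)\le0$ and its analogue for $(F',c')$ give
$$w_nf_{nn}\le c_nf_{1n},\qquad w_nf'_{nn}\le v_nf'_{2n}.\tag{2.12}$$
The principal minor of $FN+NF$ in the rows $1$ and $n$ is nonnegative, that is,
$$(w_1+w_n)^2f_{1n}^2\le4w_1w_nf_{11}f_{nn}.\tag{2.13}$$
Substitute $f_{nn}=f'_{nn}+f_{1n}^2/f_{11}$ in (2.13) and use the second inequality in (2.12). We get
$$(w_n-w_1)^2f_{1n}^2\le4w_1w_nf_{11}f'_{nn}\le4w_1f_{1n}f'_{2n},$$
and so
$$f'_{2n}\ge\frac{(w_n-w_1)^2}{4w_1}\,f_{1n}.\tag{2.14}$$

For $k\ge2$, relations (2.10), (2.14) and (2.8) now yield
$$f_{kn}=v_kf_{1n}+f'_{kn}\ge\gamma_{k-1}(w')f_{1n}+\varphi_{k-1}(w')f'_{2n}\ge\varphi_k(w)f_{1n}.$$
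For $k=1$ the inequality $f_{kn}\ge\varphi_k(w)f_{1n}$ is an identity. In particular, all $f_{kn}$ are positive. By (2.11), the first inequality in (2.12), and (2.7),
$$c_k=\widetilde c_k+\frac{c_n}{f_{nn}}f_{kn}\ge\gamma_k(\widetilde w)+w_n\frac{f_{kn}}{f_{1n}}\ge\gamma_k(\widetilde w)+w_n\varphi_k(w)=\gamma_k(w).$$

For an extremal pair, (2.10) and (2.11) are equalities by induction, (2.12) by exactness, and (2.13) by the rank condition. For a regular pair (2.13) is strict, and hence so is (2.14). ∎

**Lemma 2.5.** *There are exact pairs $(F_\varepsilon,c_\varepsilon)$, $\varepsilon\ge0$, which depend continuously on $\varepsilon$ and on the weights, are regular for $\varepsilon>0$, and are extremal for $\varepsilon=0$.*

**Proof.** For real $\kappa$ define $p(\kappa)\in\mathbb C^n$ by
$$p_n=1,\qquad p_{k-1}=-(w_k-h/2+i\kappa)\,p_k,\qquad k=2,\dots,n .$$
Put
$$W_\varepsilon=\frac12\int_{-1}^1p(\varepsilon s)p(\varepsilon s)^*\,ds,\qquad (X_\varepsilon)_{jk}=\frac{(W_\varepsilon)_{jk}}{w_j+w_k}.$$
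These matrices are real, because $p(-\kappa)=\overline{p(\kappa)}$. They satisfy $NX_\varepsilon+X_\varepsilon N=W_\varepsilon$.

The $p_k$ are polynomials in $\kappa$ of distinct degrees. Hence for $\varepsilon>0$ we have $W_\varepsilon>0$, and therefore $X_\varepsilon=\int_0^\infty e^{-Nt}W_\varepsilon e^{-Nt}dt>0$.

The matrix $W_0$ has rank one. All $p_k(0)$ are nonzero, since $w_k-h/2=(w_{k-1}+w_k)/2>0$. So $X_0$ is congruent to the Cauchy matrix $\bigl(1/(w_j+w_k)\bigr)$. That matrix is positive definite, being the Gram matrix of the independent functions $e^{-w_kt}$ on $(0,\infty)$.

For $j,k\ge2$, the $(j,k)$ entry of $MX_\varepsilon+X_\varepsilon M^*$ is the average over $\kappa=\varepsilon s$ of
$$p_j\bar p_k+\frac{p_{j-1}\bar p_k+p_j\bar p_{k-1}}{w_j+w_k-h},$$
and this expression is zero. Consequently
$$MX_\varepsilon+X_\varepsilon M^*=e_1r^*+re_1^*\tag{2.15}$$
for a unique vector $r$. Take $F_\varepsilon=X_\varepsilon^{-1}$ and $c_\varepsilon=F_\varepsilon r$. Then (2.15) says that $SX_\varepsilon+X_\varepsilon S^*=0$, which is exactness. Moreover, $F_\varepsilon N+NF_\varepsilon=F_\varepsilon W_\varepsilon F_\varepsilon$. Continuity is clear from the formulas. ∎

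## 3. The least gains for the canonical system

**Theorem 3.1.** *Let $n\ge2$, let $w_k=w_1+(k-1)h>0$ with $h\ne0$, and let $\gamma_k(w)$ be given by (2.6).*

*i) Suppose that $F>0$, that the equation in (2.1) has a unique positive root $\Theta(x)$ of class $C^1$ for $x\ne0$, and that the control (2.1) gives $\dot\Theta\le-\Theta^{1-h}$ for all $x\neq0$. Then*
$$c_1\ge\gamma_1(w),\qquad c_k>\gamma_k(w),\quad k=2,\dots,n .$$

*ii) For every $\eta>0$ there are such $F$ and $c$ with $\dot\Theta=-\Theta^{1-h}$ and*
$$c_1=\gamma_1(w),\qquad c_k<\gamma_k(w)+\eta,\quad k=2,\dots,n .$$

*iii) For $w_k=k$ the numbers $\gamma_k(w)$ are those in (1.5). If in this case $2a_0(F^{-1}c,c)\le d^2$, then the controls in ii) satisfy $|u(x)|\le d$ and bring each point $x$ to the origin in time $\Theta(x)$.*

**Proof.** By Lemma 2.1 the pair in i) is regular, so Lemma 2.4 applies.

The extremal pair of Lemma 2.5 has the gain vector $\gamma(w)$, by Lemma 2.4. The regular exact pairs $(F_\varepsilon,c_\varepsilon)$ with small $\varepsilon>0$ therefore prove ii).

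For $w_k=k$ we have
$$\prod_{j=1}^k(j+n)=\frac{(n+k)!}{n!},\qquad \prod_{j=1}^{k-1}\frac{2j+1}{j+1}=2^{-k}\binom{2k}k ,$$
so (2.6) becomes (1.5). In this case $u=-(c,y)$. As in [3],
$$u^2\le(F^{-1}c,c)(Fy,y)=2a_0(F^{-1}c,c).$$
The sublevel sets of $\Theta$ are compact and shrink to the origin. Hence $\dot\Theta=-1$ implies that the time of motion is $\Theta(x)$. ∎

The inequality (1.2) with $h=1/\alpha$ and arbitrary $\beta>0$ is also covered. By (2.2), it is equivalent to the last condition in (2.4) for the weights $\beta w$. The sharp bounds are then $\gamma_k(\beta w)=\beta^k\gamma_k(w)$.

The lower bound comes from the function $\Theta$ itself, and does not depend on the form chosen for the control.

**Theorem 3.2.** *Let the weights be as in Theorem 3.1, let $F>0$ and $FN+NF>0$, and let $\Theta$ be defined by (2.1). Let $u(x)$ be any function for which $\dot\Theta\le-\Theta^{1-h}$ at every $x\ne0$. Then at each point $x=x_ke_k\neq0$ of the $k$-th axis*
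$$-\frac{u(x)\,\Theta^{kh}(x)}{x_k}\ \ge\ \gamma_k(w).$$

**Proof.** Let $\psi$ be the symmetric bilinear form with $\psi(x,x)=(Fx,Mx)$, and let $\ell(x)=(Fx,e_1)$. By (2.2),
$$\psi(y,y)+\ell(y)\,\Theta^{h-w_1}u\le0.\tag{3.1}$$
Hence $\psi(x,x)\le0$ whenever $\ell(x)=0$.

Choose any $z$ with $\ell(z)=1$, and define $c$ by $(c,x)=2\psi(z,x)-\psi(z,z)\ell(x)$. Then
$$(Fx,Sx)=\psi(x,x)-\ell(x)(c,x)=\psi\bigl(x-\ell(x)z,\ x-\ell(x)z\bigr)\le0 .$$
Thus $(F,c)$ is admissible, and $f_{1k}>0$ by Lemma 2.4.

Now take $z=e_k/f_{1k}$. Since $(c,z)=\psi(z,z)$, Lemma 2.4 gives
$$\psi(e_k,e_k)/f_{1k}=c_k\ge\gamma_k(w).$$
It remains to put $y=y_ke_k$ in (3.1), divide by $f_{1k}y_k^2$, and recall that $y_k=x_k\Theta^{-w_k}$. ∎

**Remark 3.1.** We compare (1.5) with the Hankel family of [3]. Here $w_k=k$ and, up to a positive factor,
$$F^{-1}=X^\circ+\mu e_1e_1^*,\qquad X^\circ=\int_0^1(1-t)e^{-A_0t}e_1e_1^*e^{-A_0^*t}dt,\qquad MX^\circ+X^\circ M^*=e_1e_1^* .$$
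The matrix $NF^{-1}+F^{-1}N$ is congruent to the Hilbert matrix with $2\mu$ added to its first entry. The first entry of the inverse Hilbert matrix is $n^2$. So the pair is regular exactly when $\mu>-1/(2n^2)$.

For $\mu=0$ the gain vector is $c^\circ=\frac12(X^\circ)^{-1}e_1$. The matrix
$$M-2e_1c^{\circ*}=-X^\circ M^*(X^\circ)^{-1}$$
has the characteristic polynomial $\prod_{j=1}^n(\lambda+j)$. Formula (2.5) and Vandermonde's identity then give
$$c_k^\circ=\frac{(n+k)!}{2\,k!\,(n-k)!}.$$

For general $\mu$ we have $F^{-1}c=\frac12e_1+\mu Me_1$ and $c_1=n(n+1)/2$. Since $(X^\circ)^{-1}Me_1=4c_1c^\circ-2M^*c^\circ$, it follows that $c=c^\circ+2\mu(c_1c^\circ-M^*c^\circ)$. In coordinates,
$$c_k=c_k^\circ\Bigl(1+\mu\,n(n+1)\frac{k-1}{k+1}\Bigr)>\frac{c_k^\circ}2 .$$
On the other hand, $\gamma_k=2\binom{2k}k4^{-k}c_k^\circ<2c_k^\circ/\sqrt{\pi k}$. Thus $c_k>\gamma_k\sqrt{\pi k}/4$ throughout the Hankel family.

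## 4. The least frequencies of motion

In this section $n\ge2$, $h=1$, and $w_1=\nu>0$ is arbitrary. The case of [3] is $\nu=1$.

Let $(F,c)$ be an exact pair. The matrix $S$ is skew-symmetric with respect to the product $(Fx,z)$. Its eigenspaces are one-dimensional, because an eigenvector is determined by its last coordinate. So its eigenvalues are simple. They are
$$\pm i\omega_1,\dots,\pm i\omega_m,\qquad \omega_1>\dots>\omega_m>0,\qquad m=\lfloor n/2\rfloor,$$
together with $0$ if $n$ is odd.

If the pair is also regular, then $\dot\Theta=-1$, and (2.3) becomes $\dot y=Sy/\Theta$. With $\Theta_0=\Theta(x(0))$ we obtain the known formula (compare [9, Corollary 1])
$$x(t)=(\Theta_0-t)^N\exp\bigl(-S\ln(1-t/\Theta_0)\bigr)\,y(0).$$
Thus the $\omega_l$ are the *frequencies* of the motion in logarithmic time.

Denote by $\Omega_1>\dots>\Omega_m$ the frequencies of the extremal pair, whose gain vector is $\gamma(w)$.

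**Lemma 4.1.** *The numbers $\Omega_l$ are the positive eigenvalues of the symmetric tridiagonal $n\times n$ matrix $J$ with zero diagonal and off-diagonal entries*
$$q_k=\frac{(n-k)(w_{k+1}+w_n)}{4\sqrt{w_kw_{k+1}}},\qquad k=1,\dots,n-1 .\tag{4.1}$$

**Proof.** Let $P_s$ be the polynomial (2.5) of an extremal pair for the last $s$ weights, and let $P_0=1$. In particular, $P_1=\lambda$. Let $(F,c)$ be extremal for $w$. Applying Lemma 2.2 once and twice, we get
$$P_{n-1}=\sum_{k\ge1}v_k\pi_k,\qquad P_{n-2}=\sum_{k\ge2}\frac{f'_{2k}}{f'_{22}}\,\pi_k .$$

Both $(F,c)$ and $(F',c')$ are exact, so $v_2=w_2+\dots+w_n=c_1-w_1$. The $(1,k)$ entry of $FS+S^*F=0$ therefore reads
$$c_k=v_{k+1}+w_kv_k+f'_{2k}/f_{11},$$
where $v_1=1$, $v_{n+1}=0$ and $f'_{21}=0$. Since $\lambda\pi_k=\pi_{k-1}+w_k\pi_k$, this gives
$$P_n=\lambda P_{n-1}+\frac{f'_{22}}{f_{11}}\,P_{n-2}.$$

The leading minor of order two of $FN+NF$ vanishes, which means that $f_{12}^2=4w_1w_2f_{11}f'_{22}$. Hence $f'_{22}/f_{11}=v_2^2/(4w_1w_2)=q_1^2$. The same argument applies to each $P_s$ with $s\ge2$, and therefore $P_n(\lambda)=\det(\lambda I-iJ)$. ∎

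For $\nu=1$, formulas (1.5) and (2.5) give
$$P_n(\lambda)=\gamma_n\;{}_3F_2\bigl(-n,\,-n,\,\lambda-n;\ -2n,\,\tfrac12-n;\ 1\bigr).$$
Thus $P_n(i\omega)$ is proportional to the continuous Hahn polynomial $p_n(\omega;-n,\frac12,-n,\frac12)$, in the notation of [11].

The comparison of frequencies rests on the next lemma. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $S$, numbered so that $\lambda_l=i\omega_l$ for $l\le m$. Put
$$\rho_l=(w_n-\lambda_l)\prod_{j\ne l}\Bigl(1+\frac1{\lambda_l-\lambda_j}\Bigr)\ne0 .\tag{4.2}$$

**Lemma 4.2.** *For every exact pair and every $l\le m$,*
$$|\arg\rho_l|\le\arctan2\omega_l .$$
*The inequality is strict if the pair is regular. For the extremal pair of Lemma 2.5, $\arg\rho_l=-\arctan2\Omega_l$.*

**Proof.** The vector $\pi(\lambda)=(\pi_1(\lambda),\dots,\pi_n(\lambda))$ satisfies
$$S\pi(\lambda)=\lambda\pi(\lambda)-\chi(\lambda)e_1,\qquad N\pi(\lambda)=\lambda\pi(\lambda)+(w_n-\lambda)\pi(\lambda+1).$$
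The second identity follows from $(\lambda-w_n)\pi_k(\lambda+1)=(\lambda-w_k)\pi_k(\lambda)$.

By the first identity, the vectors $\xi_j=\pi(\lambda_j)/\chi'(\lambda_j)$ are eigenvectors of $S$. They are orthogonal for the Hermitian product $\langle x,z\rangle=z^*Fx$. Lagrange interpolation gives
$$\pi(\lambda)=\chi(\lambda)\sum_{j=1}^n\frac{\xi_j}{\lambda-\lambda_j}.\tag{4.3}$$
Using this at $\lambda=\lambda_l+1$, we obtain
$$N\xi_l=\lambda_l\xi_l+\rho_l\sum_{j=1}^n\frac{\xi_j}{1+\lambda_l-\lambda_j}.$$

The vector $\bar\xi_l$ is the $\xi_j$ belonging to $-i\omega_l$. Let $\sigma=\langle\xi_l,\xi_l\rangle=\langle\bar\xi_l,\bar\xi_l\rangle$. For the real vector $x=\zeta\xi_l+\bar\zeta\bar\xi_l$, where $\zeta\in\mathbb C$, we find
$$(Fx,Nx)=2\sigma\operatorname{Re}\Bigl(|\zeta|^2\rho_l+\frac{\zeta^2\rho_l}{1+2i\omega_l}\Bigr).\tag{4.4}$$
This is nonnegative for all $\zeta$ exactly when $\operatorname{Re}\rho_l\ge|\rho_l|/\sqrt{1+4\omega_l^2}$. It is positive for all $\zeta\ne0$ exactly when that inequality is strict. The first two assertions follow.

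For the extremal pair of Lemma 2.5 we have $p(0)=\pi(\frac12)$ and $(Fx,Nx)=\frac12(Fx,p(0))^2$. By (4.3),
$$(Fx,p(0))=2\operatorname{Re}(\zeta\tau),\qquad \tau=\frac{\sigma\chi(\frac12)}{\frac12+i\Omega_l}.$$
Hence $(Fx,Nx)=|\zeta\tau|^2+\operatorname{Re}(\zeta^2\tau^2)$. Comparing the coefficients of $\zeta^2$ with those in (4.4), we get
$$\rho_l=\frac{\sigma\chi(\frac12)^2}{\frac12+i\Omega_l},$$
whose argument is $-\arctan2\Omega_l$. ∎

Taking arguments in (4.2) leads to equations of Bethe type for the $\Omega_l$. Such equations for the zeros of continuous Hahn polynomials, with parameters in the usual orthogonality range, were studied by van Diejen and Emsiz [12]. Here one parameter is negative. We compare the equations with the corresponding inequalities by a continuity argument.

**Theorem 4.1.** *Let $n\geq 2$ and $w_k=\nu+k-1$ with $\nu>0$. Suppose that $F>0$, that the equation in (2.1) defines a single-valued function $\Theta$ of class $C^1$ for $x\ne0$, and that $\dot\Theta=-1$ under the control (2.1). Then*
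$$\omega_l>\Omega_l,\qquad l=1,\dots,m .$$
*All these bounds are approached simultaneously by controls of this kind. For fixed $l$ and $\nu$,*
$$\lim_{n\to\infty}\frac{\Omega_l}{n^2}=\frac1{2j_{\nu-1,l}},$$
*where $j_{\nu-1,l}$ is the $l$-th positive zero of $J_{\nu-1}$.*

**Proof.** For $\omega\in(0,\infty)^m$ and $\delta\ge0$ put
$$\begin{aligned}\Phi_l(\omega,\delta)={}&2\arctan2\omega_l+(n-2m)\arctan\omega_l-\arctan\delta\omega_l\\&+\sum_{j\le m,\ j\ne l}\bigl[\arctan(\omega_l-\omega_j)+\arctan(\omega_l+\omega_j)\bigr].\end{aligned}$$
Let $\mathbf 1=(1,\dots,1)$. Differentiation shows that

a) $\Phi_l$ is nonincreasing in $\delta$ and in each $\omega_j$ with $j\ne l$;

b) $\Phi_l(\omega+s\mathbf 1,0)$ is nondecreasing in $s\ge0$.

For real $s\ne0$ we have $\arg\bigl(1+\frac1{is}\bigr)=\arctan s-\frac\pi2\operatorname{sign}s$. By (4.2), for every exact pair the number
$$K_l=\Phi_l(\omega,1/w_n)-\bigl(\arg\rho_l+\arctan2\omega_l\bigr)\tag{4.5}$$
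is therefore congruent to $\frac\pi2(n+1-2l)$ modulo $2\pi$. Here $\arg\rho_l$ is the principal value. It lies in $(-\pi/2,\pi/2)$ by Lemma 4.2, so $K_l$ depends continuously on the pair and on $\nu$.

For fixed weights, the exact pairs correspond to the matrices $X=F^{-1}>0$ that satisfy $NX+XN\ge0$ and a relation of the form (2.15). These matrices form a convex set, and $c$ is a continuous function of $X$. The extremal pairs of Lemma 2.5 join these sets for different $\nu$. Hence $K_l$ is the same for all exact pairs and all $\nu>0$.

Regard $\Omega=(\Omega_1,\dots,\Omega_m)$ as a function of $\delta=1/w_n\in(0,1/(n-1))$. As $\delta\to0$, the entries (4.1) tend to $(n-k)/2>0$, and the limit matrix has simple spectrum. So $\Omega(\delta)$ extends continuously to $\delta=0$, with positive components. By (4.5) and Lemma 4.2,
$$\Phi_l(\Omega(\delta),\delta)=K_l,\qquad 0\le\delta<1/(n-1).\tag{4.6}$$

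Now let $\omega$ be the frequency vector of the given pair, which is regular and exact, and let $\delta_0=1/w_n$. By (4.5), Lemma 4.2 and a),
$$\Phi_l(\omega,\delta)>K_l,\qquad 0\le\delta\le\delta_0 .\tag{4.7}$$

We first compare $\omega$ with $\Omega(0)$. Let $s=\max_j(\Omega_j(0)-\omega_j)$ be attained at $j=l$, and suppose that $s\ge0$. Then $\omega+s\mathbf 1\ge\Omega(0)$ componentwise, with equality in place $l$. By (4.6), a), b) and (4.7),
$$K_l=\Phi_l(\Omega(0),0)\ge\Phi_l(\omega+s\mathbf 1,0)\ge\Phi_l(\omega,0)>K_l,$$
which is impossible. Thus $\omega_j>\Omega_j(0)$ for all $j$.

Suppose that one of the inequalities $\omega_j>\Omega_j(\delta)$ fails somewhere on $(0,\delta_0]$, and let $\delta_1$ be the first such point. Then $\omega\ge\Omega(\delta_1)$, with equality in some place $l$. Again
$$K_l=\Phi_l(\Omega(\delta_1),\delta_1)\ge\Phi_l(\omega,\delta_1)>K_l,$$
which is impossible. Hence $\omega_l>\Omega_l(\delta_0)$ for all $l$. The pairs of Lemma 2.5 with $\varepsilon\to0$ show that these bounds are simultaneously sharp.

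It remains to find the limit. Extend $2J/n^2$ by zeros to an operator on $\ell^2$. By (4.1), its off-diagonal entries tend to $1/(2\sqrt{w_kw_{k+1}})$ as $n\to\infty$, and they are $O(1/k)$ uniformly in $n$. So these operators converge in norm to a compact Jacobi operator. It is the operator of the modified Lommel polynomials, whose nonzero eigenvalues are simple and equal to $\pm1/j_{\nu-1,l}$ [13, Section 6.5]. The minimax principle completes the proof. ∎

**Remark 4.1.** Unlike Theorem 3.1, this theorem needs the equality $\dot\Theta=-1$. For $w=(1,2)$ the pair
$$F=\begin{pmatrix}1&3\\3&11\end{pmatrix},\qquad c=(5,9)^*$$
is regular, but $S$ has the double real eigenvalue $-1$.

**Example.** Consider the system
$$\dot x_1=u,\quad\dot x_2=x_1,\quad\dot x_3=x_2,\qquad|u|\le1,$$
with the weights $(1,2,3)$. Here
$$\gamma=(6,\ 45/2,\ 75/2),\qquad \Omega_1^2=q_1^2+q_2^2=\frac{25}8+\frac38=\frac72 .$$
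For an exact pair, (2.5) gives $c_2=10+c_3/3$ and $\omega_1^2=c_3/3-9$. The Hankel family requires $c_3>40$, and the example in [3] has $c=(6,25,45)^*$.

To go below the Hankel threshold, take
$$c=\begin{pmatrix}6\\23\\39\end{pmatrix},\qquad F=\begin{pmatrix}2&10&19\\10&57&116\\19&116&247\end{pmatrix}.$$
Then
$$FS=\begin{pmatrix}0&-7&-21\\7&0&-42\\21&42&0\end{pmatrix},$$
and the leading minors of $FN+NF$ are $4$, $12$ and $56$. So the pair is exact and regular. Since $(F^{-1}c,c)=193/7$, we may take $2a_0=7/193$. The controllability function is the positive root of
$$\tfrac7{193}\Theta^6=2\Theta^4x_1^2+20\Theta^3x_1x_2+\Theta^2(38x_1x_3+57x_2^2)+232\,\Theta x_2x_3+247x_3^2 .$$
The control
$$u(x)=-\frac{6x_1}{\Theta(x)}-\frac{23x_2}{\Theta^2(x)}-\frac{39x_3}{\Theta^3(x)}$$
satisfies $|u|\le1$ and brings $x$ to the origin in time $\Theta(x)$, with the frequency $\omega_1=2$. By Theorem 3.1, no choice of $F$ with a $C^1$ function $\Theta$ permits $c_2\le45/2$ or $c_3\le75/2$, even if only $\dot\Theta\le-1$ is required.
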